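\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{Reputational Algorithm Aversion\\ with Many Outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A worker who knows his own skill may override an algorithm in order to look able. \citet{weitzner} proves this for a binary outcome. This paper extends the result to any finite number of outcomes and any continuous, strictly increasing reputational reward. Skill is high or low, the worker's errors are symmetric, and the algorithm rules out no outcome. If the high-skill worker's signal outweighs the algorithm, there is exactly one informative equilibrium in which he does not randomize. Such an equilibrium exists for all algorithms and rewards if and only if the skill gap does not exceed an explicit threshold. In it, the low-skill worker sometimes makes each forecast that he should never make. I give a sharp bound on the share of the algorithm's value that the firm obtains.
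\end{abstract}

\section{Introduction}

Firms increasingly give their forecasters an algorithm to consult, and the forecasters often set its advice aside. \citet{dietvorst} named this behavior ``algorithm aversion''. \citet{weitzner} offers a rational explanation for it. If only able workers had reason to contradict the algorithm, contradicting it would prove ability, and so less able workers do it too.\footnote{In line with this explanation, \citet{almog} finds that workers rely less on AI recommendations when an evaluator observes their reliance.} His main result, Proposition 3, has two equally likely outcomes, two equally likely skill levels, a wage that is linear in reputation, and a binary algorithm whose accuracy lies between those of the two types. There is then a unique informative equilibrium. The high-skill worker reports his signal, and the low-skill worker randomizes whenever his signal conflicts with the algorithm.

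Many tasks, however, have more than two answers. A physician chooses among several diagnoses, and the algorithm attaches a probability to each. With two outcomes there is one way to disagree, and the equilibrium is the root of one equation. One might hope that in general the worker still chooses between his own signal and the algorithm's, as \citet[Section 6]{weitzner} suggests informally for continuous outcomes. With three outcomes this reduction already fails. I give an example in which the low-skill worker forecasts a long shot that neither source supports, and does so only when his own signal points elsewhere.

In this paper, I solve the problem for any finite number $n$ of outcomes. The prior probability of high skill is arbitrary, the reward is any continuous and strictly increasing function of reputation, and the algorithm may produce any belief with full support. I keep two features of the binary model: there are two skill classes, and a worker's incorrect signals are equally likely. Let $k<K$ be the likelihood ratios of the low-skill and high-skill signals. I call an informative equilibrium \emph{regular} if the high-skill worker does not randomize. With two outcomes, every informative equilibrium is regular.

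I first show that there is a unique regular equilibrium under either of two conditions. One is that the high-skill worker's signal outweighs the algorithm, as in the binary model. The other is that $K$ does not exceed an explicit threshold $K^*(n,k)$, in which case the algorithm can be arbitrarily accurate. The high-skill worker reports his signal, and the low-skill worker's strategy solves a strictly concave program. He never follows the algorithm when he should override it, but he makes, with probability bounded away from zero, every forecast that he should never make. The threshold is infinite for $n=2$, so Weitzner's proposition is a special case and needs no upper bound on the algorithm's accuracy other than that it be imperfect. For $n\ge3$ the threshold is finite and exact: above it, some algorithm and reward admit no regular equilibrium.

I next measure the cost of algorithm aversion. In the regular equilibrium, an algorithm that is useful to the low-skill worker does raise his accuracy. However, more than the fraction
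\begin{equation}\label{beta}
\beta=\frac{1+(n-1)k}{1+(n-1)K}
\end{equation}
of the attainable gain is lost, and no larger constant is valid for all algorithms and rewards. With five outcomes and signals that are correct 60\% and 70\% of the time, over 65\% of the gain is lost.

I then examine the restrictions. With three outcomes there can be further informative equilibria in which the high-skill worker randomizes, so regularity is needed for uniqueness. Under either condition above, though, the regular equilibrium separates the two types better than any essentially different equilibrium, even if the worker has more messages. Under the first condition, existence and algorithm aversion also survive when each skill class contains several levels of accuracy.

The paper belongs to the literature on reputational cheap talk \citep{scharfstein,osrand}, which builds on \citet{crawford} and \citet{holmstrom}. Equilibria with a truthful high type and a low type who randomizes between two reports go back to \citet{trueman} and \citet{avery}; see also \citet{osrand}. \citet{levy} obtains excessive contradiction of public information with a continuum of privately known abilities and two states. \citet{osjet} allow a continuum of states, but under their signal structure at most two messages are effectively sent. To my knowledge, the conditions for existence with many forecasts and the sharp loss bound are new.

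Two ideas in the analysis come from elsewhere. Writing the low-skill worker's equilibrium conditions as a concave program is the potential method for congestion problems of \citet{beckmann}. Fixing a truthful expert, solving the imitator's problem and then checking the expert's incentives is also the approach of \citet{horner}, who allow a continuum of states and show that truthful reporting is best for identifying the expert. Proposition \ref{select} is an analogue of that result. Their judge selects a speaker, and her freedom to break ties sustains truth-telling. Here rewards are pinned down by Bayes' rule, and the main work is to determine when the high-skill worker remains truthful.

\section{Model Setup}

A manager asks a worker to forecast a state $\omega\in\Omega=\{1,\dots,n\}$, where $n\ge2$. The worker privately knows his type $\theta\in\{\theta_L,\theta_H\}$ and a signal $s\in\Omega$. Both parties see the output $a$ of an algorithm, which takes finitely many values. The worker announces a forecast $m\in\Omega$ at no cost, and the state then becomes public.

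\subsection{Information Structure}

The type is independent of $(\omega,a)$, and $\Pr(\theta_H)=\pi\in(0,1)$. Given $(\omega,a,\theta)$, the signal equals $\omega$ with probability $\upsilon_\theta$ and is otherwise uniform on the other $n-1$ outcomes, where $1/n<\upsilon_L<\upsilon_H<1$. Define
\[
k=\frac{(n-1)\upsilon_L}{1-\upsilon_L},\qquad K=\frac{(n-1)\upsilon_H}{1-\upsilon_H},\qquad \lambda=k-1,
\]
so that $1<k<K$.

Since $a$ is public, each of its values can be analyzed separately. I fix $a$ and write $p(\omega)=\Pr(\omega\mid a)$. The only standing restriction is that $p(\omega)>0$ for all $\omega$.\footnote{Every such $p$ can arise under a uniform prior: let $\Pr(a\mid\omega)=p(\omega-a)$, with subtraction modulo $n$.} Let $\bar p=\max_\omega p(\omega)$, and let $A=\{\omega:p(\omega)=\bar p\}$ be the set of outcomes that the algorithm \emph{recommends}. The worker \emph{follows} the algorithm if $m\in A$ and \emph{overrides} it otherwise.

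A worker forms his posterior by multiplying $p(s)$ by $k$ or $K$ and normalizing. In the \emph{first-best}, he reports an outcome with the highest posterior probability. The following condition says that it is efficient for the high-skill worker to report his signal. I impose it only where stated.

\begin{assumption}\label{a1}
The high-skill worker's signal outweighs the algorithm, i.e., $Kp(\omega)\ge\bar p$ for all $\omega$.
\end{assumption}

For $n=2$ and $p=(\alpha,1-\alpha)$ with $\alpha>1/2$, this reads $\upsilon_H\ge\alpha$.

\subsection{Worker's Objective and Equilibrium Concept}

Let $\hat\theta(m,\omega)$ be the manager's final probability that the worker is high-skill. The worker receives $R(m,\omega)=u(\hat\theta(m,\omega))$, where $u:[0,1]\to\mathbb R$ is continuous and strictly increasing. Let $U(m)=\sum_\omega p(\omega)R(m,\omega)$. Up to a positive factor that does not depend on $m$, the expected payoff from reporting $m$ after signal $s$ is
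\begin{equation}\label{payoff}
U(m)+(\kappa-1)\,p(s)\,R(m,s),
\end{equation}
where $\kappa=k$ for the low type and $\kappa=K$ for the high type. In an equilibrium, each type uses only forecasts that maximize \eqref{payoff}, and $\hat\theta$ obeys Bayes' rule wherever possible.

\begin{definition}
An equilibrium is \emph{informative} if every forecast is made with positive probability and
\begin{equation}\label{inf}
\hat\theta(\omega,\omega)>\hat\theta(m,\omega)\quad\text{for all }m\ne\omega .
\end{equation}
It is \emph{regular} if it is informative and the high-skill worker plays a pure strategy.
\end{definition}

For $n=2$, condition \eqref{inf} is Definition 1 of \citet{weitzner}.\footnote{I make explicit that every forecast is used. Otherwise a pooling equilibrium could satisfy \eqref{inf} through off-path beliefs.} By \eqref{payoff}, beliefs that satisfy \eqref{inf} have the following property:
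\begin{equation}\label{up}
\text{if } m\ne s \text{ is optimal for some type after signal } s, \text{ then } U(m)>U(s).
\end{equation}

\section{Benchmark: No Algorithm}

I begin with the manager's beliefs when the high-skill worker reports his signal and the low-skill worker reports $m$ after $s$ with probability $\sigma(m|s)$. Define
\[
g(m)=\sum_s\sigma(m|s),\qquad y(m,\omega)=g(m)+\lambda\sigma(m|\omega),\qquad
h(m,\omega)=\begin{cases}K&m=\omega,\\1&m\ne\omega,\end{cases}
\]
and let $z=y/h$. Note that $\sum_m g(m)=n$. We have
\[
\Pr(m\mid\omega,\theta_L)=\frac{y(m,\omega)}{n+\lambda},\qquad \Pr(m\mid\omega,\theta_H)=\frac{h(m,\omega)}{n-1+K}.
\]
Bayes' rule therefore gives
\begin{equation}\label{beliefs}
R(m,\omega)=\varphi(z(m,\omega)),\qquad \varphi(z)=u\Big(\frac1{1+cz}\Big),\qquad c=\frac{(1-\pi)(n-1+K)}{\pi(n+\lambda)}.
\end{equation}
The function $\varphi$ is continuous and strictly decreasing on $[0,\infty)$. By choice of $u$, it can take any strictly decreasing list of values at finitely many given points.

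A low-skill worker who reports his signal is correct with probability $\upsilon_L=k/(n+\lambda)$. In the first-best he is correct with probability $\sum_s\max\{kp(s),\bar p\}/(n+\lambda)=\upsilon_L+V$, where
\[
V=\frac1{n+\lambda}\sum_s\big(\bar p-kp(s)\big)^+
\]
is the value of the algorithm for his forecast.

\begin{prop}\label{bench}
Truthful reporting by both types is an equilibrium if and only if $V=0$. In particular, it is an equilibrium when the prior is uniform and there is no algorithm.
\end{prop}

\begin{proof}
Under truthful reporting, every correct forecast earns $\varphi(k/K)$ and every incorrect forecast earns $\varphi(1)<\varphi(k/K)$. Each type thus maximizes the probability of being correct. Reporting the signal does so for both types exactly when $kp(s)\ge\bar p$ for all $s$.
\end{proof}

Hence truthful reporting breaks down as soon as the algorithm becomes useful to the low-skill worker. The next section determines what replaces it.

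\section{Algorithm}

Now let $p$ be arbitrary. The lemmas of this section are proved in the Appendix. The first pins down the behavior of the high-skill worker.

\begin{lemma}\label{high}
In a regular equilibrium the high-skill worker reports his signal. If $n=2$, every informative equilibrium is regular.
\end{lemma}

The low-skill worker faces congestion: the more often he makes a forecast in some state, the less that forecast earns there. Accordingly, let $\Psi(z)=\int_0^z\varphi(v)\,dv$ and define
\[
\Phi(\sigma)=\sum_\omega p(\omega)\sum_m h(m,\omega)\,\Psi\big(z(m,\omega)\big).
\]

\begin{lemma}\label{pot}
The function $\Phi$ is strictly concave. Its unique maximizer $\sigma^*$ is the only low-skill strategy that is a best response to the beliefs \eqref{beliefs} that it induces. Under $\sigma^*$,
\begin{equation}\label{row}
0<z(m,m)<g(m)\le z(m,\omega)\quad\text{for all }\omega\ne m.
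\end{equation}
\end{lemma}

From here on, $g$, $y$, $z$, $R$ and $U$ refer to $\sigma^*$ unless I say otherwise. I do not solve for $\sigma^*$ in closed form. Instead I compare forecasts two at a time.

\begin{lemma}\label{comp}
Let $m\ne m'$ and $U(m)\le U(m')$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\sigma^*(m|s)>0$, then $z(m,s)\le z(m',s)$, strictly if $U(m)<U(m')$.
\item If $g(m)\le g(m')$, then $z(m,s)\le z(m',s)$ for all $s\ne m'$.
\item If $g(m)>g(m')$, then $\sigma^*(m|s)\le\sigma^*(m'|s)$ for all $s\ne m$, and $\sigma^*(m|m)>0$.
\end{enumerate}
\end{lemma}

These comparisons imply that, in every state, the correct forecast earns the most.

\begin{lemma}\label{right}
The beliefs induced by $\sigma^*$ satisfy \eqref{inf}.
\end{lemma}

They also determine how a recommended forecast compares with the others.

\begin{lemma}\label{rec}
Let $r\in A$. Then $r$ maximizes $U$ and $\sigma^*(r|r)=1$. For every $m\ne r$,
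\begin{equation}\label{gbound}
\frac{g(r)+\lambda}{K}<g(m)\le g(r),
\end{equation}
and for every belief $q$ on $\Omega$,
\begin{equation}\label{premium}
\sum_\omega q(\omega)\big[R(m,\omega)-R(r,\omega)\big]\ge\big[q(m)-q(r)\big]\big[R(r,r)-R(m,r)\big].
\end{equation}
\end{lemma}

By \eqref{premium}, a worker who thinks that $m$ is more likely than a recommended outcome $r$ never reports $r$.

It remains to check that the high-skill worker is willing to report his signal. This is immediate if the low-skill worker sometimes reports that same signal, as he always does when $n=2$. With more outcomes, a forecast can be so crowded by low-skill workers with other signals that he abandons it. The next lemma shows that this requires a large skill gap. For $2\le j\le n-1$, let
\[
x_j=\min\Big\{\frac{j-1}{j},\ \frac{(j-1)(n+\lambda)}{n(j-1+\lambda)}\Big\},\qquad
C_j=\frac1{x_j}\Big(\lambda+\frac{n-jx_j}{n-j}\Big).
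\]
Define $K^*(n,k)=\min_{2\le j\le n-1}C_j$, with $K^*(2,k)=\infty$. For example, $K^*(3,k)=\max\{2k+2,\,3k-2\}$.

\begin{lemma}\label{gap}
If $K\le K^*(n,k)$, then $\sigma^*(m|m)>0$ for every $m$.
\end{lemma}

I can now state the main result.

\begin{prop}[Algorithm Aversion with Many Outcomes]\label{main}
Suppose that Assumption \ref{a1} holds or that $K\le K^*(n,k)$. For every $\pi$ and $u$ there is a unique regular equilibrium. If $n=2$, it is the unique informative equilibrium. It has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The high-skill worker strictly prefers to report his signal, and the low-skill worker plays $\sigma^*$.
\item The low-skill worker reports his signal if $s\in A$. He overrides the algorithm with probability one if efficiency requires an override, i.e., if $s\notin A$ and $kp(s)>\bar p$.
\item In every state, the low-skill worker makes each forecast $m$ with probability greater than $\beta(1-\upsilon_L)/(n-1)$, where $\beta$ is given by \eqref{beta}. This includes every $m$ with $kp(m)<\bar p$, which he would never report in the first-best.
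\end{enumerate}
\end{prop}

\begin{proof}
By Lemmas \ref{high} and \ref{pot}, the only candidate has a truthful high type and a low type who plays $\sigma^*$. Every forecast is used, the low type is best responding, and \eqref{inf} holds by Lemma \ref{right}. Existence, uniqueness and (i) follow once we verify the high type's strict preference.

Suppose instead that after signal $m$ he weakly prefers some $m'\ne m$. Let $D(\omega)=R(m,\omega)-R(m',\omega)$. Then $D(m)>0$ and
\[
U(m')-U(m)\ge(K-1)p(m)D(m)>\lambda p(m)D(m)>0,
\]
so $\sigma^*(m|m)=0$. If $K\le K^*(n,k)$, this contradicts Lemma \ref{gap}.

Suppose then that Assumption \ref{a1} holds. Lemma \ref{comp}(c) gives $g(m)\le g(m')$, and Lemma \ref{comp}(b) gives $D(\omega)\ge0$ for all $\omega\ne m'$. By \eqref{up}, $\sigma^*(m|m')=0$. Since $g(m)>0$, the forecast $m$ is made after some $s\notin\{m,m'\}$, and $D(s)>0$ by Lemma \ref{comp}(a). Moreover,
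\[
z(m,m)=\frac{g(m)}K,\quad z(m,m')=g(m),\quad z(m',m)\ge g(m),\quad z(m',m')\ge\frac{g(m)}K .
\]
With $B=\varphi(g(m)/K)-\varphi(g(m))>0$, it follows that $D(m)\ge B$ and $D(m')\ge-B$. The high type's gain from reporting $m$ rather than $m'$ is therefore
\[
Kp(m)D(m)+\sum_{\omega\ne m}p(\omega)D(\omega)>\big[Kp(m)-p(m')\big]B\ge0,
\]
a contradiction.

The first claim in (ii) is part of Lemma \ref{rec}. For the second, apply \eqref{premium} with $m=s$ and with $q$ equal to the worker's posterior. He strictly prefers $s$ to every $r\in A$.

For (iii), we have $\Pr(m\mid\omega,\theta_L)\ge g(m)/(n+\lambda)$ and $1/(n+\lambda)=(1-\upsilon_L)/(n-1)$. It is thus enough to show that
\begin{equation}\label{gbeta}
g(m)>\beta\quad\text{for all }m.
\end{equation}
Fix $r\in A$. By \eqref{gbound}, $r$ maximizes $g$, so $g$ has a minimizer $m\ne r$, and $g(r)\ge(n-g(m))/(n-1)$. Using \eqref{gbound} again,
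\[
Kg(m)>\lambda+\frac{n-g(m)}{n-1},
\]
which rearranges to $g(m)>\beta$.
\end{proof}

Intuitively, a forecast that the low-skill worker abandons when his signal favors it must still be made after other signals, or it would reveal high skill. Those other workers make it only if it does well when it is wrong. It then loses to the tempting alternative $m'$ in state $m'$ alone, and by no more than it wins in state $m$. Under Assumption \ref{a1}, the high-skill worker considers $m$ at least as likely as $m'$, so he takes the bet.

To recover Proposition 3 of \citet{weitzner}, take $n=2$ and $p=(\alpha,1-\alpha)$ with $\alpha>\upsilon_L$. Let $\gamma$ be the probability that the low-skill worker follows the algorithm against his signal. Proposition \ref{bench}, part (ii) and \eqref{gbeta} give
\[
0<\gamma<1-\beta=\frac{\upsilon_H-\upsilon_L}{1-\upsilon_L}.
\]
This holds for every $\pi$ and $u$, and also when the algorithm is more accurate than both types. With more than two outcomes, Assumption \ref{a1} cannot simply be dropped.

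\begin{prop}\label{threshold}
Fix $n\ge3$, $k$, $K$ and $\pi$. A regular equilibrium exists for all $p$ and $u$ if and only if $K\le K^*(n,k)$. If $n=3$ and $K>K^*(3,k)$, then for every $u$ there is a $p$ with no regular equilibrium.
\end{prop}

\begin{proof}
Sufficiency is in Proposition \ref{main}. Suppose that $K>C_j$ for some $j$, and write $G=G(x)=(n-jx)/(n-j)$. I first choose $x\in(0,x_j)$ and $u$ such that
\begin{equation}\label{foc}
(n-j)\varphi(x)=\varphi\Big(\frac{G+\lambda}K\Big)+(n-j-1)\varphi(G).
\end{equation}
Since $K>C_j$, there is $x_0\in(0,x_j)$ with $Kx_0=G(x_0)+\lambda$. If $j=n-1$, as is the case when $n=3$, then $x=x_0$ works for every $u$. Otherwise take $x\in(x_0,x_j)$. Then $(G+\lambda)/K<x<G$, so some $u$ satisfies \eqref{foc}.

Partition $\Omega$ into a set $A$ of size $n-j$, a set $S$ of size $j-1$ and one further outcome $o$. Let $p^\varepsilon$ be proportional to $1$ on $A$, to $\varepsilon$ on $S$ and to $\varepsilon^2$ at $o$, and let $\sigma^\varepsilon$ be the corresponding maximizer of $\Phi$. By uniqueness, $\sigma^\varepsilon$ is invariant under permutations of $A$ and of $S$. By Lemma \ref{rec}, it is truthful after signals in $A$. Along some sequence $\varepsilon\to0$ it converges to a strategy $\sigma$ with the same two properties. By continuity, $\sigma$ maximizes $\Phi$ when $p$ is uniform on $A$.

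For this limiting $p$, and for strategies that are truthful on $A$,
\[
\Phi=\sum_{m\notin A}\Psi(g(m))+\frac1{n-j}\sum_{r\in A}\Big[K\Psi\Big(\frac{g(r)+\lambda}K\Big)+(n-j-1)\Psi(g(r))\Big].
\]
This is strictly concave in $g$. By \eqref{foc}, its maximizer subject to $\sum_m g(m)=n$ equals $x$ off $A$ and $G$ on $A$. This $g$ is feasible: after $s\notin A$, report $s$ with probability $x$ and otherwise choose uniformly from $A$. Hence it is the $g$ of $\sigma$.

Fix $s\in S$ and $r\in A$. By symmetry, $\sigma(o|s)\le x/(j-1)$ and $\sum_{m\in S}\sigma(m|s)\le x$. Since $x<(j-1)/j$,
\[
\sigma(r|s)\ge w\equiv\frac1{n-j}\Big(1-\frac{jx}{j-1}\Big)>0 .
\]
Under $\sigma$ we therefore have
\[
z(r,s)\ge G+\lambda w>x+\frac{\lambda x}{j-1}\ge z(o,s),
\]
where the strict inequality is equivalent to $x<(j-1)(n+\lambda)/[n(j-1+\lambda)]$. So there is $\eta>0$ such that, far along the sequence, $\sigma^\varepsilon(r|s)>0$ and $R(o,s)-R(r,s)\ge\eta$. If a regular equilibrium existed for $p^\varepsilon$, optimality for the low type with signal $s$ and for the high type with signal $o$ would give
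\[
\lambda p^\varepsilon(s)\,\eta\le U(r)-U(o)\le(K-1)\,p^\varepsilon(o)\,[u(1)-u(0)].
\]
This fails for small $\varepsilon$, because $p^\varepsilon(o)/p^\varepsilon(s)=\varepsilon$.
\end{proof}

The force behind Proposition \ref{threshold} is that low-skill workers crowd into long shots. It is also present under Assumption \ref{a1}, with equally likely types and a linear reward.

\begin{example}\label{long}
Let $n=3$, $\upsilon_L=0.5$, $\upsilon_H=0.95$, $\pi=1/2$ and $u(\hat\theta)=\hat\theta$, so that $k=2$, $K=38$ and $c=10$. Suppose that the low-skill worker reports $1$ after signals $1$ and $3$. After signal $2$, he reports $2$ with probability $0.85$ and $3$ with probability $0.15$. With forecasts as rows and states as columns, \eqref{beliefs} gives
\[
\hat\theta=\begin{pmatrix}19/34&1/21&1/31\\2/19&38/55&2/19\\2/5&1/4&76/79\end{pmatrix}.
\]
Let $p\propto(1,w,1/30)$, where $w\approx0.3666$ solves the linear equation that makes him indifferent between forecasts $2$ and $3$ after signal $2$. Assumption \ref{a1} holds. Using these unnormalized weights in \eqref{payoff}, his payoffs from the three forecasts are, to three decimals, $(1.136,0.467,0.924)$ after signal $1$, $(0.595,0.615,0.615)$ after signal $2$, and $(0.578,0.366,0.556)$ after signal $3$. His strategy is therefore $\sigma^*$. The algorithm gives outcome $3$ a probability of about 2\%, and he forecasts it only when his own signal points to another outcome.
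\end{example}

\section{Labor Market Implications}

How much of the algorithm's value reaches the firm? Let $\upsilon_L+\Delta$ be the accuracy of the low-skill worker in the regular equilibrium. Recall that his first-best accuracy is $\upsilon_L+V$.

\begin{prop}\label{loss}
Under either condition of Proposition \ref{main}, if $V>0$ then
\[
0<\Delta<(1-\beta)V.
\]
Both bounds are sharp. For any $n$, $k$, $K$, $\pi$ and $x\in(\beta,1)$, there are a reward $u$ and a belief $p$ satisfying Assumption \ref{a1} for which $V>0$ and $\Delta=(1-x)V$.
\end{prop}

\begin{proof}
After any signal, the low type's unnormalized posterior weight on $m$ is at most $kp(m)$, and his largest weight is at least $\bar p$. By \eqref{gbeta},
\[
V-\Delta\ge\frac1{n+\lambda}\sum_m g(m)\big(\bar p-kp(m)\big)^+>\beta V.
\]

For the lower bound, let $b=\sum_\omega p(\omega)y(\omega,\omega)=k+(n+\lambda)\Delta$. Apply Jensen's inequality separately to the terms of $\Phi$ with $m=\omega$ and with $m\ne\omega$:
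\[
\Phi(\sigma^*)\le J(b)\equiv K\Psi\Big(\frac bK\Big)+(n-1)\Psi\Big(\frac{n+\lambda-b}{n-1}\Big).
\]
The truthful strategy attains $J(k)$. On $[0,k]$ the function $J$ is increasing, because there $b/K<1\le(n+\lambda-b)/(n-1)$. If $\Delta\le0$, the truthful strategy would thus maximize $\Phi$ and equal $\sigma^*$. Since $V>0$, this contradicts Proposition \ref{bench}.

For sharpness, let $p\propto(1,\dots,1,\rho)$ with $1/K<\rho<1/k$. Let the low type be truthful after signals $s<n$. After signal $n$, let him report $n$ with probability $x$ and otherwise choose uniformly from $A=\{1,\dots,n-1\}$. This strategy raises his accuracy by $(1-x)V$. With $G=(n-x)/(n-1)$, the values of $z$ are among
\[
z_1=\frac{kx}K<z_2=\frac{G+\lambda}K<z_3=x<z_4=G<z_5=G+\frac{\lambda(1-x)}{n-1},
\]
where $z_2<z_3$ is equivalent to $x>\beta$. After signal $n$, his gain from reporting $n$ rather than $r\in A$ is proportional to
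\[
k\rho\,[\varphi(z_1)-\varphi(z_5)]+(n-2)[\varphi(z_3)-\varphi(z_4)]-[\varphi(z_2)-\varphi(z_3)].
\]
Choose $u$ so that the four successive drops of $\varphi$ are $1,d,1,1$, where $d=(3k\rho+n-2)/(1-k\rho)>0$. The gain is then zero. These beliefs satisfy \eqref{inf}, so \eqref{up} and symmetry show that every $r\in A$ maximizes $U$. Truthful reporting is therefore optimal after signals in $A$. By Lemma \ref{pot}, the strategy is $\sigma^*$.
\end{proof}

The bound depends on the two skill levels and the number of outcomes, and not on the quality of the algorithm. For example, if $n=5$, $\upsilon_L=0.6$ and $\upsilon_H=0.7$, then $k=6$ and $K=28/3=K^*(5,6)$. Proposition \ref{loss} then applies to every $p$ with $V>0$, and $\beta=15/23$.

This matters for adoption. Suppose that the prior is uniform and that one of the two conditions holds at each output $a$. The high-skill worker ignores the algorithm. Averaging over $a$, the firm's gain in accuracy is at most the fraction $1-\beta$ of the first-best gain. This fraction tends to zero as $\upsilon_H$ approaches $\upsilon_L$. Since $K^*(n,k)>k$, a firm whose workers are nearly alike in skill obtains almost none of the value of even a very accurate algorithm in the regular equilibrium.

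\section{Model Discussion and Applications}

This section considers the roles of regularity, of the message space and of the two accuracy levels.

With two outcomes, regularity is automatic. With three it is a real restriction, even under Assumption \ref{a1} and with a linear reward.

\begin{example}
Let $n=3$, $k=2$, $K=198$, $\pi=50/51$ and $u(\hat\theta)=\hat\theta$. The high type is truthful after signals $1$ and $2$, and mixes equally between forecasts $1$ and $3$ after signal $3$. The low type reports $1$ after signals $1$ and $3$. After signal $2$, he reports $2$ with probability $7/8$ and $3$ otherwise. Bayes' rule gives
\[
\hat\theta=\begin{pmatrix}397/403&3/7&100/103\\8/15&792/799&8/15\\4/5&2/3&792/793\end{pmatrix},
\]
which satisfies \eqref{inf}. Let $p\propto(1,w_2,w_3)$, where $w_2\approx0.4218$ and $w_3\approx0.01535$ solve the two linear indifference conditions. Assumption \ref{a1} holds, and $U(1)>U(3)>U(2)$. After signal $2$, the low type earns about $1.378$ from forecasts $2$ and $3$ and $1.362$ from forecast $1$. The remaining incentive constraints follow from these facts, \eqref{payoff} and \eqref{inf}. This equilibrium is informative but not regular.
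\end{example}

There is nevertheless a reason to single out the regular equilibrium that does not refer to pure strategies. Let the worker choose from any finite set of messages, which might include statements of confidence. If the high type plays $\tau$, redefine $h(m,\omega)=\sum_s\tau(m|s)+(K-1)\tau(m|\omega)$. Define the \emph{separation} of an equilibrium as $-\Phi$, computed with this $h$ and summed over the messages that the high type uses. Up to a positive affine transformation, this is a divergence in the sense of \citet{ali} between the two types' distributions of $(m,\omega)$. When $u(\hat\theta)=\hat\theta$, it is a positive multiple of $E[\log\hat\theta\mid\theta_H]$.

\begin{prop}\label{select}
Under either condition of Proposition \ref{main}, the regular equilibrium maximizes separation among all equilibria with finite message sets. Any other maximizer is obtained from it by replacing each forecast with a randomly drawn synonym.
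\end{prop}

\begin{proof}
Consider an equilibrium $(\tau,\sigma)$. The low type sends only messages that the high type uses, since any other message he sent would give him reputation zero. On these messages \eqref{beliefs} holds with the new $h$. The proof of Lemma \ref{pot} then shows that $\sigma$ is the unique maximizer of $\Phi(\tau,\cdot)$.

Let $\sigma'(m|s)=\sum_i\sigma^*(i|s)\tau(m|i)$, and mark the quantities of the regular equilibrium by a star. Then $h(m,\omega)=\sum_i\tau(m|i)h^*(i,\omega)$, and under $\sigma'$ we have $y(m,\omega)=\sum_i\tau(m|i)y^*(i,\omega)$. By Jensen's inequality,
\[
\Phi(\tau,\sigma)\ge\Phi(\tau,\sigma')\ge\Phi^* .
\]
Equality in the first step requires $\sigma=\sigma'$. Equality in the second requires $z^*(i,\cdot)=z^*(i',\cdot)$ whenever $\tau(m|i)$ and $\tau(m|i')$ are both positive. By Lemma \ref{right}, this forces $i=i'$. Hence each message stands for a single forecast $i$, and both types draw it from $\tau(\cdot|i)$.
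\end{proof}

In applications, workers who clear a professional standard still differ in accuracy, as do those who fall short. Suppose that each skill class contains finitely many accuracy levels in $(1/n,1)$, with every high level above every low level. The worker knows his level, which is independent of $(\omega,a)$. His reward still depends on the probability that he belongs to the high class.

\begin{prop}
Suppose that Assumption \ref{a1} holds at the lowest level of the high class. Then there is an informative equilibrium in which all high-skill workers report their signals, and all such equilibria have the same beliefs. In each of them, Proposition \ref{main}(ii) holds for every low level with its own likelihood ratio. Proposition \ref{main}(iii) holds for the low class as a whole, with $\upsilon_L$ and $\upsilon_H$ equal to the class averages.
\end{prop}

\begin{proof}
Let low level $i$ have likelihood ratio $k_i=1+\lambda_i$ and strategy $\sigma_i$. Give it weight $f_i\propto\Pr(i)/(n+\lambda_i)$, with $\sum_if_i=1$. Then $k=\sum_if_ik_i$ is the likelihood ratio that corresponds to the average accuracy of the class. Define $K$ in the same way. Let
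\[
\sigma=\sum_if_i\sigma_i,\qquad e(m,s)=\sum_if_i\lambda_i\sigma_i(m|s),\qquad y(m,\omega)=g(m)+e(m,\omega).
\]
Then \eqref{beliefs} is unchanged, and the derivative of $\Phi$ in $\sigma_i(m|s)$ is $f_i$ times the payoff of level $i$. So the profiles at which all low levels best respond are the maximizers of $\Phi$. They share the same $y$, since $\Phi$ is strictly concave in $y$. Inequality \eqref{row} holds because $\max_ik_i<K$, and the proofs of Lemma \ref{comp}(a) and (b) are unchanged.

I claim that Lemma \ref{comp}(c) holds when $U(m)<U(m')$. Let $g(m)>g(m')$, $s\ne m$ and $\sigma(m|s)>0$. Part (a) gives $y(m,s)<y(m',s)$, and so $e(m,s)<e(m',s)$. Let
\[
\ell=\frac{U(m')-U(m)}{p(s)[R(m,s)-R(m',s)]}>0.
\]
After signal $s$, levels that report $m$ have $\lambda_i\ge\ell$, and levels that report $m'$ have $\lambda_i\le\ell$. Hence $\ell\sigma(m|s)\le e(m,s)<e(m',s)\le\ell\sigma(m'|s)$. Summing over $s\ne m$ gives $\sigma(m|m)>0$ as before, which proves the claim.

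Lemmas \ref{right} and \ref{rec}, and Proposition \ref{main} under Assumption \ref{a1}, use part (c) only in this strict case. Their proofs therefore apply, with each worker's own likelihood ratio in his payoff and the class ratios in the beliefs.
\end{proof}

Three limits of the analysis remain. The reward depends on a single probability, so it does not cover a wage that varies freely across three or more skill levels. The proofs use the symmetry of the worker's errors. Finally, when both conditions of Proposition \ref{main} fail, a regular equilibrium may or may not exist, and I do not characterize the other equilibria.

\section{Conclusion}

Reputational algorithm aversion is not confined to binary tasks. With two skill classes and symmetric errors, it arises for any finite number of outcomes, provided that the high-skill worker's signal outweighs the algorithm or the skill gap is moderate. In the regular equilibrium the firm loses more than the share $\beta$ of what the algorithm could add to the low-skill worker's accuracy.

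More outcomes also change what an override means. In a binary task, a worker who contradicts the algorithm is at least reporting his own signal. With three or more outcomes he may be reporting something for which nobody has evidence, and a firm that treats every override as a second opinion will misread it.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Additional Proofs}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{high}}]
Consider an informative equilibrium. Every signal has positive probability in every state. If only the low type used $m$, then $\hat\theta(m,m)=0$. If only the high type used $m$, then $\hat\theta(m,\omega)=1$ for $\omega\ne m$. Both contradict \eqref{inf}, so both types use every forecast.

A pure strategy of the high type is therefore a permutation of $\Omega$. By \eqref{up}, $U$ would increase strictly around any nontrivial cycle. Hence the permutation is the identity.

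Now let $n=2$, and suppose that the high type sometimes reports $m\ne s$ after signal $s$. Since $R(s,s)>R(m,s)$ and $k<K$, the low type strictly prefers $m$ after signal $s$. By \eqref{up}, $U(m)>U(s)$, so he also reports $m$ after signal $m$. He then never uses the forecast $s$, a contradiction.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{pot}}]
The linear map $\sigma\mapsto y$ is injective, because $g(m)=\sum_\omega y(m,\omega)/(n+\lambda)$ and $\lambda>0$. Since $\Psi$ is strictly concave and $p$ has full support, $\Phi$ is strictly concave. It has a unique maximizer on the compact convex set of strategies. It is continuously differentiable, with
\[
\frac{\partial\Phi}{\partial\sigma(m|s)}=U(m)+\lambda p(s)R(m,s).
\]
This is the low type's payoff \eqref{payoff}. The necessary and sufficient conditions for a maximum thus say that $\sigma(\cdot|s)$ is supported on best responses for every $s$.

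If $g(m)=0$ under $\sigma^*$, then $m$ earns $\varphi(0)$ in every state, while any forecast that the low type uses earns strictly less. Hence $g(m)>0$. Finally, $g(m)\le y(m,\omega)\le kg(m)$ and $k<K$ give \eqref{row}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{comp}}]
(a) Optimality of $m$ gives $\lambda p(s)[R(m,s)-R(m',s)]\ge U(m')-U(m)$, and $\varphi$ is strictly decreasing.

(b) If $\sigma^*(m|s)>0$, use (a). Otherwise $z(m,s)\le g(m)\le g(m')\le z(m',s)$, where the last step uses $s\ne m'$.

(c) Let $s\ne m$ with $\sigma^*(m|s)>0$. By (a), $y(m,s)=z(m,s)\le z(m',s)\le y(m',s)$. Since $g(m)>g(m')$, this gives $\sigma^*(m|s)\le\sigma^*(m'|s)$. The inequality is trivial if $\sigma^*(m|s)=0$. If $\sigma^*(m|m)$ were zero, summing over $s$ would give $g(m)\le g(m')$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{right}}]
Suppose that $z(m,\omega)\le z(\omega,\omega)$ for some $m\ne\omega$. By \eqref{row},
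\[
g(m)\le z(m,\omega)\le z(\omega,\omega)<g(\omega).
\]

\emph{Case 1: $U(m)\le U(\omega)$.} Lemma \ref{comp}(b) gives $z(m,s)\le z(\omega,s)$ for $s\ne\omega$, and the same holds for $s=\omega$ by supposition. At $s=m$ the inequality is strict, since $z(m,m)<g(m)<g(\omega)\le z(\omega,m)$. Hence $U(m)>U(\omega)$, a contradiction.

\emph{Case 2: $U(\omega)<U(m)$.} Apply Lemma \ref{comp} to the ordered pair $(\omega,m)$. Part (c) gives $\sigma^*(\omega|\omega)>0$. Part (a) then gives $z(\omega,\omega)<z(m,\omega)$, a contradiction.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{rec}}]
Among the maximizers of $U$, let $r$ be one with the largest $g$. I prove the claims for this $r$, and then show that the possible choices of $r$ are exactly the elements of $A$.

By Lemma \ref{right} and \eqref{up}, $\sigma^*(r|r)=1$. For $m\ne r$, it follows that $z(m,r)=g(m)$ and $z(r,r)=(g(r)+\lambda)/K$. Lemma \ref{right} now gives the first inequality in \eqref{gbound}.

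Suppose that $g(m)>g(r)$. Then $U(m)<U(r)$ by the choice of $r$, and Lemma \ref{comp}(c) gives $\sigma^*(m|s)\le\sigma^*(r|s)$ for $s\notin\{m,r\}$. Also $\sigma^*(m|m)+\sigma^*(m|r)\le1=\sigma^*(r|r)$. Summing gives $g(m)\le g(r)$, a contradiction. This proves \eqref{gbound}.

Let $D(\omega)=R(m,\omega)-R(r,\omega)$. By Lemma \ref{comp}(b), $D(\omega)\ge0$ for $\omega\ne r$. Moreover,
\begin{equation}\label{two}
z(m,m)\le\frac{g(m)+\lambda}K\le z(r,r),\qquad z(m,r)=g(m)\le g(r)\le z(r,m).
\end{equation}
Thus $D(m)\ge-D(r)>0$, and \eqref{premium} follows.

Taking $q=p$, we obtain
\[
0\ge U(m)-U(r)\ge p(m)D(m)+p(r)D(r)\ge[p(m)-p(r)]\,|D(r)|.
\]
Hence $r\in A$. If also $m\in A$, all these inequalities are equalities. Then $U(m)=U(r)$ and $D(m)=-D(r)$, and \eqref{two} forces $g(m)=g(r)$. So $m$ could have been chosen in place of $r$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{gap}}]
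Suppose that $\sigma^*(m|m)=0$. I show that $K>C_j$ for some $j\in\{2,\dots,n-1\}$. Fix $r\in A$ and let
\[
S=\{s:U(s)<U(m)\},\qquad T=S\cup\{m\},\qquad j=|T|,\qquad t=\sum_{i\in T}g(i).
\]
Since $g(m)>0$, the forecast $m$ is made after some other signal, so $j\ge2$ by \eqref{up}. After signal $m$, the low type makes only forecasts with higher $U$. Hence $r\notin T$ and $j\le n-1$. By \eqref{up} again, he makes forecasts in $T$ only after signals in $S$. Therefore
\begin{equation}\label{count}
\sum_{s\in S}\sigma^*(m|s)=g(m),\qquad \sum_{s\in S}\sum_{m'\notin T}\sigma^*(m'|s)=j-1-t\ge0 .
\end{equation}

Let $\zeta=(g(r)+\lambda)/K$. By \eqref{gbound}, $\zeta<g(i)$ for all $i\in T$, and $g(r)$ is at least the average of $g$ outside $T$. Thus
\begin{equation}\label{zeta}
j\zeta<t,\qquad K\zeta\ge\lambda+\frac{n-t}{n-j}.
\end{equation}

For $m'\notin T$ we have $U(m)\le U(m')$. Lemma \ref{comp}(c) gives $g(m)\le g(m')$, and Lemma \ref{comp}(b) gives $y(m,s)\le y(m',s)$ for $s\in S$. Summing over $s\in S$ and $m'\notin T$ and using \eqref{count},
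\[
(n-j)(j-1+\lambda)\,g(m)\le(j-1)(n-t)+\lambda(j-1-t).
\]
Since $\zeta<g(m)$, it follows that
\begin{equation}\label{sum}
(n-j)\zeta+t<\frac{(j-1)(n+\lambda)}{j-1+\lambda}.
\end{equation}

Let $\delta=(t-jx_j)/(n-j)$. The second inequality in \eqref{zeta} reads $K\zeta\ge C_jx_j-\delta$.

If $\delta\le0$, then $\zeta<t/j\le x_j$, and so $Kx_j>K\zeta\ge C_jx_j$.

If $\delta>0$, then $x_j<t/j\le(j-1)/j$ by \eqref{count}. The minimum that defines $x_j$ is therefore attained by its second term, and the right side of \eqref{sum} equals $nx_j$. This gives $\zeta<x_j-\delta$, and so $Kx_j>K\zeta+K\delta\ge C_jx_j+(K-1)\delta$.

In both cases $K>C_j\ge K^*(n,k)$.
\end{proof}

\end{document}
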